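\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for Langevin Dynamics on Manifolds:\\ Liouville meets Log-Sobolev}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Geodesic Langevin Algorithm samples from a density $e^{-f}$ on a Riemannian manifold by following geodesics in noisy gradient directions. Wang, Lei and Panageas \cite{WLP} showed that on a closed manifold its KL divergence from the target decays geometrically, up to a bias proportional to the stepsize. Their proof expands a Fokker-Planck equation in local coordinates, and it assumes uniform bounds on derivatives of the joint densities of the process. We give a short proof of the same theorem that needs no such assumption. Short steps are handled by a first order computation with the noise held fixed. Long steps, which may cross the cut locus, are handled by Liouville's theorem.
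\end{abstract}

\section{Introduction}
Let $M$ be a closed $n$-dimensional Riemannian manifold, and suppose that we want to sample from a probability density $\nu=e^{-f}$ on $M$. In $\mathbb{R}^n$, Vempala and Wibisono \cite{VW19} proved that a log-Sobolev inequality and a Lipschitz gradient make the unadjusted Langevin algorithm converge rapidly in KL divergence. The purpose of this paper is to show that the manifold version takes little more work.

\paragraph{Geodesic Langevin Algorithm (GLA).}
With stepsize $\epsilon>0$, the algorithm of \cite{WLP} is
\begin{equation}\label{GLA}
x_{k+1}=\Exp_{x_k}\left(-\epsilon\grad f(x_k)+\sqrt{2\epsilon}\,\xi_k\right),
\end{equation}
where $\xi_k$ is a fresh standard Gaussian vector in $T_{x_k}M$.\footnote{In \cite{WLP} the update is first written in a chart, with the extra drift $|g|^{-1/2}\sum_j\partial_j(|g|^{1/2}g^{ij})$. This term depends on the chart and vanishes at the center of normal coordinates. The convergence analysis of \cite{WLP} is carried out in normal coordinates, where the update is \eqref{GLA}; see Appendices B and C there.} Let $\rho_k$ be the law of $x_k$.

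\begin{theorem}[Informal]
Suppose that $\nu$ has log-Sobolev constant $\alpha$ and $\grad f$ is $L$-Lipschitz. There are a constant $\kappa$ depending only on $M$ and a universal constant $C_0$ such that, for every stepsize below a threshold that does not depend on $\rho_0$ or $k$,
\[
H(\rho_k|\nu)\le e^{-\alpha k\epsilon}H(\rho_0|\nu)+\frac{16\epsilon}{3\alpha}\left(2nL^2+2n^3\kappa^2C_0\right).
\]
\end{theorem}

The paper makes two contributions.
\begin{itemize}
\item We prove the main theorem of \cite{WLP} (Theorem \ref{thm:WLP} below) from two short entropy estimates. The geometry used is Liouville's theorem and the fact that the differential of $\Exp_x$ at $v$ equals parallel transport up to $O(\norm{v}^2)$.
\item We remove Assumption 3 of \cite{WLP} on joint densities, as the conclusion of that paper asks. The constants $K_2,K_3,K_4,C$ that were left undetermined there can be expressed through $\kappa$, $n$ and $L$ (Proposition \ref{prop:constants}).
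\end{itemize}

\textbf{Comparison to literature.} The only earlier proof of this theorem that we know is the one in \cite{WLP}. It compares the Fokker-Planck operator of one step with the Laplace-Beltrami operator. The difference produces terms of the form $(\partial^2p_{0t}/p_{0t})\log(p_t/\nu)$ and $(\partial p_{0t}/p_{0t})\log(p_t/\nu)$, where $p_{0t}$ is the joint density at times $0$ and $t$, and Assumption 3 postulates that these are bounded. Later authors observe that it is unclear whether such bounds exist \cite{CZS,GV}. That proof also uses Talagrand's inequality, two lemmas on moments of $\grad f$, and a theorem on the cut locus.

Our proof never differentiates a density twice, and those terms do not arise. It uses no stochastic differential equation, heat kernel or optimal transport, and nothing about the structure of the cut locus. The one added device is a smooth truncation of the Gaussian, which appears only in the analysis.

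\section{Related Works}
The outline of our argument is that of \cite{VW19}: interpolate one step, absorb the error into a quarter of the Fisher information, and apply the log-Sobolev and Gr\"onwall inequalities. This outline was carried over to products of spheres by Li and Erdogdu \cite{LE} and to Hessian manifolds by Gatmiry and Vempala \cite{GV}. Both papers obtain KL bounds for a different algorithm, which draws exact increments of Brownian motion on $M$. A proximal sampler on manifolds is analyzed in \cite{GBM}.

For the iteration \eqref{GLA} itself, Cheng, Zhang and Sra \cite{CZS} prove Wasserstein bounds by coupling, and Zhan and Sugiyama \cite{ZS} prove strong convergence. Weak error bounds for such schemes are given in \cite{BLST}. Xu et al.\ \cite{XZNQC} obtain total variation bounds for Riemannian diffusion models with a heat kernel parametrix. Like us, they localize inside the injectivity radius, but their algorithm discards long steps.

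The tools we combine are known in other settings. Interpolating with a fixed noise vector is standard for stochastic interpolants \cite{AV}. Writing the score of a mixture as an average of conditional scores is the identity behind denoising score matching \cite{Vincent}. Viewing a Langevin step as a volume preserving map of phase space comes from Hamiltonian Monte Carlo \cite{Neal,BG}, which is analyzed by entropy methods in \cite{Monmarche,CDMS}.

\section{Preliminaries}
See \cite{Lee} for background on Riemannian manifolds.

\subsection{Riemannian geometry}
We write $dx$ for the volume measure. Given $v\in T_xM$, let $y=\Exp_x(v)$, and let $\Gamma:T_xM\to T_yM$ be parallel transport along $s\mapsto\Exp_x(sv)$.

\begin{definition}[Lipschitz gradient]
The gradient of $f$ is $L$-Lipschitz if
\begin{equation}\label{lip}
\norm{\grad f(y)-\Gamma\grad f(x)}\le L\norm{v}
\end{equation}
whenever this geodesic is minimizing.
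\end{definition}
Any geodesic can be cut into minimizing pieces, so \eqref{lip} then holds for all $v$. Integrating along the geodesic gives, again for all $v$,
\begin{equation}\label{taylor}
\abs{f(y)-f(x)-\langle\grad f(x),v\rangle}\le\tfrac L2\norm{v}^2.
\end{equation}

For $\norm{v}$ below the injectivity radius, put
\[
A=d(\Exp_x)_v,\qquad B=(A^{-1})^*,\qquad J_x(y)=\abs{\det A}.
\]
Both $A$ and $B$ map $T_xM$ to $T_yM$. Under the change of variables $y=\Exp_x(v)$, velocities transform by $A$, gradients transform by $B$, and $dy=J_x(y)\,dv$.

\begin{definition}[Distortion constant]\label{def:kappa}
A number $\kappa>0$ is a distortion constant of $M$ if $\kappa^{-1/2}$ is less than the injectivity radius and, for all $x$ and all $\norm{v}\le\kappa^{-1/2}$,
\begin{equation}\label{kappa}
\norm{A-\Gamma}\le\kappa\norm{v}^2,\qquad \norm{B-\Gamma}\le\kappa\norm{v}^2,\qquad \norm{\grad\log J_x(y)}\le n\kappa\norm{v}.
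\end{equation}
\end{definition}
Every closed manifold has one, by Taylor's theorem (Appendix \ref{app:background}). We fix such a $\kappa$.

\begin{theorem}[Liouville, see Chapter 1 of \cite{Paternain}]\label{liouville}
For $(x,w)\in TM$ let $c(s)=\Exp_x(sw)$. The geodesic flow $\Phi_s(x,w)=(c(s),\dot c(s))$ is a diffeomorphism of $TM$ that preserves $\norm{w}$ and the measure $dx\,dw$, where $dw$ is Lebesgue measure on $T_xM$.
\end{theorem}

\subsection{Distributions on manifold}
\begin{definition}[KL divergence and Fisher information]
For a probability density $\rho$ on $M$,
\[
H(\rho|\nu)=\int_M\rho\log\frac\rho\nu\,dx,\qquad I(\rho|\nu)=\int_M\rho\norm{\grad\log\frac\rho\nu}^2dx.
\]
\end{definition}
We use three elementary properties of KL divergence. It is convex in $\rho$, it is lower semicontinuous in total variation, and it does not increase when both measures are replaced by their marginals.

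\begin{definition}[Log-Sobolev inequality]
We say that $\nu$ satisfies LSI with constant $\alpha>0$ if $\int h^2\log h^2\,d\nu\le\frac2\alpha\int\norm{\grad h}^2d\nu$ for all smooth $h$ with $\int h^2d\nu=1$.
\end{definition}
By approximation this extends to Lipschitz $h$. Thus, whenever $\sqrt{\rho/\nu}$ is Lipschitz,
\begin{equation}\label{LSI}
I(\rho|\nu)\ge2\alpha H(\rho|\nu).
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Technical Overview}
\paragraph{Interpolation with fixed noise.}
Let $\gamma$ be the standard Gaussian density on $\mathbb{R}^n$. Any radial probability density $\eta$ on $\mathbb{R}^n$ defines a density on each tangent space. Draw $X\sim\rho$, then draw $\xi\sim\eta$ in $T_XM$, and set
\begin{equation}\label{interp}
v_t=-t\grad f(X)+\sqrt{2t}\,\xi,\qquad X_t=\Exp_X(v_t),\qquad \mu_t^\eta=\text{law of }X_t.
\end{equation}
We write $\E_\eta$ for the corresponding expectation. One step of GLA sends $\rho$ to $\mu_\epsilon^\gamma$.

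The path $X_t$ is smooth for $t>0$, so the ordinary chain rule applies. The discretization error turns out to be a single vector: the velocity of $X_t$, plus the score of its transition density, plus $\grad f(X_t)$. In $\mathbb{R}^n$ with Gaussian noise, $\xi$ cancels from this sum, leaving $\grad f(X_t)-\grad f(X)$. On $M$ it cancels up to the three quantities in \eqref{kappa}, provided the step is short.

\paragraph{Lifting to the tangent bundle.}
For long steps $\Exp_x$ is not injective, and the transition density can be unbounded. The geodesic flow on $TM$, however, preserves volume for all time. This shows that a step of any length cannot increase the divergence by much. Long steps are rare, so this crude bound is enough, and convexity of $H$ combines the two cases.

\subsection{Convergence Analysis}
The following assumptions are in force throughout.
\begin{assumption}
$M$ is a smooth, connected, closed Riemannian manifold of dimension $n$.
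\end{assumption}
\begin{assumption}
$\nu=e^{-f}$ is a probability density that satisfies LSI with constant $\alpha>0$, and $\grad f$ is $L$-Lipschitz with $L>0$.
\end{assumption}

We begin with the bound for steps of arbitrary length.

\begin{lemma}\label{lem:any}
Suppose $H(\rho|\nu)<\infty$, and let $\eta$ be a radial probability density with $\eta\le\gamma/m$ for some $m\in(0,1]$. Then for every $t>0$,
\[
H(\mu_t^\eta|\nu)\le H(\rho|\nu)+\log\frac1m+\frac L2\E_\eta\norm{v_t}^2.
\]
\end{lemma}
\begin{proof}
Let $W=v_t/\sqrt{2t}=\xi-\sqrt{t/2}\,\grad f(X)$, so that $\Phi_{\sqrt{2t}}(X,W)=(X_t,W')$ with $\norm{W'}=\norm{W}$. Translation in the fibers and the geodesic flow both preserve $dx\,dw$. Hence the density of $(X_t,W')$, evaluated at $(X_t,W')$, equals $\rho(X)\eta(\xi)$. Compare it with the density $\nu(x)\gamma(w)$ on $TM$, whose marginal on $M$ is $\nu$. Passing to marginals,
\[
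H(\mu_t^\eta|\nu)\le\E_\eta\log\frac{\rho(X)\eta(\xi)}{\nu(X_t)\gamma(W')}
\le H(\rho|\nu)+\log\frac1m+\E_\eta\left[f(X_t)-f(X)+\frac{\norm{W}^2-\norm{\xi}^2}2\right].
\]
By \eqref{taylor} and $\E_\eta[\xi|X]=0$, the last expectation is at most $(-t+\frac t4)\E\norm{\grad f(X)}^2+\frac L2\E_\eta\norm{v_t}^2$.
\end{proof}

Let $G=\max_M\norm{\grad f}$, and read $4n/G^2$ as $+\infty$ if $G=0$. The next theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0\ge20$ with the following property. If
\begin{equation}\label{step}
0<\epsilon\le\epsilon_*:=\min\left\{\frac{\alpha}{C_0n^2\kappa^2},\ \frac{4n}{G^2},\ \frac1{2\alpha}\right\},
\end{equation}
then for every initial law $\rho_0$ and every $k\ge0$,
\[
H(\rho_k|\nu)\le e^{-\alpha k\epsilon}H(\rho_0|\nu)+\frac{16\epsilon}{3\alpha}\left(2nL^2+2n^3\kappa^2C_0\right).
\]
\end{theorem}

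The theorem of Wang, Lei and Panageas follows in its original form.

\begin{theorem}[Theorem 4.3 of \cite{WLP}, without their Assumption 3]\label{thm:WLP}
There are constants $K_2,K_3,K_4,C$, independent of $\rho_0$, $k$ and $\epsilon$, such that
\begin{equation}\label{stepWLP}
0<\epsilon\le\min\left\{\frac{\alpha}{4L\sqrt{L^2+n^2K_2C}},\ \frac{2nL^2+2n^3K_2C+nK_3K_4}{2(nL^3+n^3K_2CL)},\ \frac1{2L},\ \frac1{2\alpha}\right\}
\end{equation}
implies
\[
H(\rho_k|\nu)\le e^{-\alpha k\epsilon}H(\rho_0|\nu)+\frac{16\epsilon}{3\alpha}\left(2nL^2+2n^3K_2C+nK_3K_4\right).
\]
\end{theorem}
\begin{proof}
Take $C=C_0$, $K_2=\max\{\kappa,\alpha/(L\epsilon_*)\}^2$ and any $K_3,K_4\ge0$. The first entry of \eqref{stepWLP} is then at most $\epsilon_*$, and Theorem \ref{thm:main} applies.
\end{proof}

This choice of $K_2$ depends on $f$, as do the constants in \cite{WLP}. The following supplement shows that a geometric choice also works. It is proved in Appendix \ref{app:constants} and is not needed for the theorems above.

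\begin{proposition}\label{prop:constants}
Theorem \ref{thm:WLP} holds with $C=C_0^2$, $K_2=\kappa^2\max\{1,n\kappa/L\}^2$ and $K_3=K_4=0$.
\end{proposition}

In particular, if $L\ge\max\{n\kappa,\alpha\}$, then GLA reaches divergence $\zeta\le\min\{1,H(\rho_0|\nu)\}$ in $O\big(\frac{nL^2}{\alpha^2\zeta}\log\frac{2H(\rho_0|\nu)}{\zeta}\big)$ iterations with a stepsize of order $\alpha\zeta/(nL^2)$. This is the Euclidean rate of \cite{VW19}.

\section{Conclusion}
The convergence of GLA on a closed manifold follows from the Euclidean outline once short and long steps are treated separately, and no hypothesis on the laws of the iterates is needed. We have not optimized $C_0$. For a general manifold we obtain $\kappa$ by compactness and do not estimate it in terms of the curvature tensor. Since Lemma \ref{lem:any} relies on the geodesic flow, replacing $\Exp$ by an arbitrary retraction would require another argument for the long steps.

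\begin{thebibliography}{99}
\bibitem{AV} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem{BLST} K.~Bharath, A.~Lewis, A.~Sharma and M.~V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.
\bibitem{BG} S.~Byrne and M.~Girolami. Geodesic Monte Carlo on embedded manifolds. \emph{Scandinavian Journal of Statistics}, 40, 2013.
\bibitem{CDMS} E.~Camrud, A.~Durmus, P.~Monmarch\'e and G.~Stoltz. Second order quantitative bounds for unadjusted generalized Hamiltonian Monte Carlo. arXiv:2306.09513.
\bibitem{CZS} X.~Cheng, J.~Zhang and S.~Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022. arXiv:2402.10357.
\bibitem{GV} K.~Gatmiry and S.~S. Vempala. Convergence of the Riemannian Langevin algorithm. arXiv:2204.10818.
\bibitem{GBM} Y.~Guan, K.~Balasubramanian and S.~Ma. Riemannian proximal sampler for high-accuracy sampling on manifolds. arXiv:2502.07265.
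\bibitem{Lee} J.~M. Lee. \emph{Introduction to Riemannian Manifolds}. Second edition, Springer, 2018.
\bibitem{LE} M.~B. Li and M.~A. Erdogdu. Riemannian Langevin algorithm for solving semidefinite programs. arXiv:2010.11176.
\bibitem{Monmarche} P.~Monmarch\'e. An entropic approach for Hamiltonian Monte Carlo: the idealized case. arXiv:2209.13405.
\bibitem{Neal} R.~M. Neal. MCMC using Hamiltonian dynamics. In \emph{Handbook of Markov Chain Monte Carlo}, CRC Press, 2011.
\bibitem{Paternain} G.~P. Paternain. \emph{Geodesic Flows}. Birkh\"auser, 1999.
\bibitem{VW19} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019. arXiv:1903.08568.
\bibitem{Vincent} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23, 2011.
\bibitem{WLP} X.~Wang, Q.~Lei and I.~Panageas. Fast convergence of Langevin dynamics on manifold: geodesics meet log-Sobolev. \emph{NeurIPS}, 2020. We refer to the revised version, arXiv:2010.05263.
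\bibitem{XZNQC} X.~Xu, Z.~Zhang, Y.~Nakahira, G.~Qu and Y.~Chi. Polynomial convergence of Riemannian diffusion models. arXiv:2601.02499.
\bibitem{ZS} Z.~Zhan and M.~Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler-Maruyama scheme. arXiv:2603.03626.
\end{thebibliography}

\appendix

\section{More background}\label{app:background}
We check that a distortion constant exists. The field $Y(s)=d(\Exp_x)_{sv}(sw)$ is the Jacobi field with $Y(0)=0$ and $Y'(0)=w$, and the Jacobi equation gives $Y''(0)=0$. Hence the endomorphism $\Gamma^{-1}A$ of $T_xM$, which is smooth in $(x,v)$, equals the identity at $v=0$ and has zero $v$-derivative there. Its inverse adjoint $\Gamma^{-1}B$ has the same two properties, and its log-determinant $\log J_x$ has zero $v$-derivative at $v=0$. Taylor's theorem, on the compact set of $(x,v)$ with $\norm{v}$ at most half the injectivity radius, now gives \eqref{kappa} for all large $\kappa$.

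On the unit sphere the eigenvalues of $\Gamma^{-1}A$ are $1$ and $\sin\norm{v}/\norm{v}$, and one can take $\kappa=1$.

\section{Missing proofs of Section \ref{sec:main}}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $\epsilon$ as in \eqref{step} and put $\delta=n\kappa\epsilon$. Then $\delta^2\le\alpha\epsilon/C_0\le1/(2C_0)$. All constants in $O(\cdot)$ are universal and independent of $C_0$.

\paragraph{Splitting the noise.}
Fix a smooth nonincreasing $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Let $\chi(\xi)=\theta(\sqrt{\kappa\epsilon}\norm{\xi})$ and $p=\E_\gamma[1-\chi^2]>0$. Then $\gamma$ is a mixture of two radial probability densities,
\[
\gamma=(1-p)\eta+p\bar\eta,\qquad \eta=\frac{\chi^2\gamma}{1-p},\qquad \bar\eta=\frac{(1-\chi^2)\gamma}{p}.
\]
Let $Z=\sqrt{2n}+\norm{\xi}$, so that $\E_\gamma Z^j=O(n^{j/2})$ for $1\le j\le8$. The functions $1-\chi^2$ and $\norm{\nabla\chi}$ are $O(1)$, and they vanish unless $16\kappa\epsilon\norm{\xi}^2\ge1$. Markov's inequality for $\norm{\xi}^8$ therefore gives
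\begin{equation}\label{tail}
p=O(\delta^4),\qquad \E_\gamma\norm{\nabla\chi}^2=O(\delta^4).
\end{equation}
We take $C_0$ large enough that $\delta\le\frac1{64}$ and $p\le\frac{\alpha\epsilon}8\le\frac1{16}$.

For $0<t\le\epsilon$ we have $tG^2\le4n$. Also $\E_\eta\norm{\xi}^2\le n$, because $\chi$ is nonincreasing in $\norm{\xi}$. Consequently
\begin{equation}\label{length}
\norm{v_t}\le\sqrt{2t}\,Z,\qquad \E_\eta\norm{v_t}^2\le t^2G^2+2nt\le6nt.
\end{equation}
On the support of $\eta$ this gives $\sqrt\kappa\norm{v_t}\le2\sqrt\delta+1/\sqrt2<1$, so \eqref{kappa} applies to $v_t$.

\begin{lemma}\label{lem:short}
Suppose $\rho>0$, and write $\mu_t=\mu_t^\eta$. For $0<t\le\epsilon$,
\[
\frac d{dt}H(\mu_t|\nu)\le-\frac{3\alpha}2H(\mu_t|\nu)+12nL^2t+O\left(n^3\kappa^2t+\frac{\delta^4}t\right).
\]
\end{lemma}
\begin{proof}
Given $X=x$, the point $X_t$ has density
\begin{equation}\label{kernel}
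Q_t(x,y)=\frac1{(2t)^{n/2}J_x(y)}\ \eta\left(\frac{\Exp_x^{-1}(y)+t\grad f(x)}{\sqrt{2t}}\right),
\end{equation}
extended by zero for $d(x,y)\ge\kappa^{-1/2}$. This function is smooth in $(t,y)$, and it and these derivatives are continuous in $(t,x,y)$. At $x=y$ the argument of $\eta$ has norm at most $\sqrt{2n}$, where $\chi=1$, so $Q_t(y,y)>0$. Hence $\mu_t(y)=\int Q_t(x,y)\rho(x)dx$ is smooth and positive, and we may differentiate under the integral signs below.

Fix $t$ and let $u=\log(\mu_t/\nu)$, a $C^1$ function. Since $\int\partial_t\mu_t=0$,
\[
\frac d{dt}H(\mu_t|\nu)=\int_Mu\,\partial_t\mu_t\,dy=\frac d{ds}\Big|_{s=t}\E_\eta u(X_s)=\E_\eta\langle\grad u(X_t),\dot X_t\rangle.
\]
Next, $\grad\mu_t=\int\grad_yQ_t\,\rho\,dx$, and $\grad_yQ_t$ vanishes wherever the nonnegative function $Q_t$ does. So
\begin{align*}
I(\mu_t|\nu)&=\int_M\langle\grad u,\ \grad\mu_t+\mu_t\grad f\rangle\,dy\\
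&=\E_\eta\langle\grad u(X_t),\ \grad_y\log Q_t(X,X_t)+\grad f(X_t)\rangle.
\end{align*}
Put $R=\dot X_t+\grad_y\log Q_t(X,X_t)+\grad f(X_t)$. Adding the two identities and using $\langle a,b\rangle\le\frac14\norm{a}^2+\norm{b}^2$,
\begin{equation}\label{dissipation}
\frac d{dt}H(\mu_t|\nu)=-I(\mu_t|\nu)+\E_\eta\langle\grad u(X_t),R\rangle\le-\frac34I(\mu_t|\nu)+\E_\eta\norm{R}^2.
\end{equation}

It remains to bound $R$. With $A,B,\Gamma$ evaluated at $(X,v_t)$, differentiating \eqref{interp} and \eqref{kernel} gives
\[
\dot X_t=A\left(\frac\xi{\sqrt{2t}}-\grad f(X)\right),\qquad
\grad_y\log Q_t=\frac{B}{\sqrt{2t}}\left(-\xi+\frac{2\nabla\chi}\chi\right)-\grad\log J_X.
\]
Therefore
\begin{align*}
R={}&\Big[\grad f(X_t)-\Gamma\grad f(X)\Big]\\
&+\left[(\Gamma-A)\grad f(X)+\frac{(A-B)\xi}{\sqrt{2t}}-\grad\log J_X\right]+\sqrt{\frac2t}\,\frac{B\nabla\chi}\chi.
\end{align*}
The first bracket has norm at most $L\norm{v_t}$ by \eqref{lip}, so its mean square is at most $6nL^2t$. By \eqref{kappa}, the second has norm at most
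\[
\kappa\norm{v_t}^2G+\frac{2\kappa\norm{v_t}^2\norm{\xi}}{\sqrt{2t}}+n\kappa\norm{v_t}=O(\kappa\sqrt t\,Z^3),
\]
where we used \eqref{length}, $G\le\sqrt{2/t}\,Z$ and $n\le Z^2$. Since $\eta\le2\gamma$, its mean square is $O(n^3\kappa^2t)$. The last term has mean square $O(\delta^4/t)$, by $\norm{B}\le2$, $\eta\le2\chi^2\gamma$ and \eqref{tail}. Using $\norm{a+b+c}^2\le2\norm{a}^2+4\norm{b}^2+4\norm{c}^2$, we get
\[
\E_\eta\norm{R}^2\le12nL^2t+O(n^3\kappa^2t+\delta^4/t).
\]
Insert this in \eqref{dissipation} and apply \eqref{LSI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that every $\rho$ with $H_0:=H(\rho|\nu)<\infty$ satisfies
\begin{equation}\label{onestep}
H(\mu_\epsilon^\gamma|\nu)\le e^{-\alpha\epsilon}H_0+4\epsilon^2\left(2nL^2+2n^3\kappa^2C_0\right).
\end{equation}
We may assume $\rho>0$. Indeed, $(1-s)\rho+s\nu$ has divergence at most $H_0$, and its image under one step tends to $\mu_\epsilon^\gamma$ in total variation as $s\downarrow0$, so lower semicontinuity gives the general case.

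\emph{Short steps.} At time $\tau=\delta\epsilon$, Lemma \ref{lem:any} with $m=1-p$ and \eqref{length} give
\[
H(\mu_\tau^\eta|\nu)\le H_0+2p+3nL\epsilon\delta.
\]
Now integrate Lemma \ref{lem:short} over $[\tau,\epsilon]$ by Gr\"onwall's inequality. We have $\frac32(\epsilon-\tau)\ge\frac54\epsilon$, and each of $p$, $n^3\kappa^2\epsilon^2$ and $\delta^4\log\frac1\delta$ is $O(n\delta^2)$. Hence
\begin{equation}\label{good}
H(\mu_\epsilon^\eta|\nu)\le e^{-5\alpha\epsilon/4}H_0+6nL^2\epsilon^2+O(nL\epsilon\delta+n\delta^2).
\end{equation}

\emph{Long steps.} Apply Lemma \ref{lem:any} to $\bar\eta$ with $m=p$, and use $\norm{v_\epsilon}^2\le2\epsilon Z^2$:
\begin{equation}\label{bad}
pH(\mu_\epsilon^{\bar\eta}|\nu)\le pH_0+p\log\frac1p+L\epsilon\,\E_\gamma[(1-\chi^2)Z^2]\le pH_0+O(\delta^2+nL\epsilon\delta^2).
\end{equation}
The second inequality follows from \eqref{tail}, since $p\log\frac1p\le\sqrt p$ and $\E_\gamma[(1-\chi^2)Z^2]\le(p\,\E_\gamma Z^4)^{1/2}$.

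\emph{Combining.} We have $\mu_\epsilon^\gamma=(1-p)\mu_\epsilon^\eta+p\mu_\epsilon^{\bar\eta}$. By convexity, \eqref{good} and \eqref{bad},
\[
H(\mu_\epsilon^\gamma|\nu)\le\left(e^{-5\alpha\epsilon/4}+p\right)H_0+6nL^2\epsilon^2+O(nL\epsilon\delta+n\delta^2).
\]
Since $\alpha\epsilon\le\frac12$, we have $e^{-\alpha\epsilon}-e^{-5\alpha\epsilon/4}\ge\frac{\alpha\epsilon}4e^{-5/8}\ge\frac{\alpha\epsilon}8\ge p$. By the AM-GM inequality, the $O(\cdot)$ term is at most $2nL^2\epsilon^2+O(n\delta^2)$. As $n\delta^2=n^3\kappa^2\epsilon^2$, this proves \eqref{onestep} for a large enough universal $C_0$.

The theorem is trivial if $H(\rho_0|\nu)=\infty$. Otherwise, iterate \eqref{onestep} and bound the geometric series by $(1-e^{-\alpha\epsilon})^{-1}\le\frac4{3\alpha\epsilon}$, which holds for $\alpha\epsilon\le\frac12$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:constants}}\label{app:constants}
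The point is that LSI itself bounds $G$ on a closed manifold.

\begin{lemma}\label{lem:G}
With $\Lambda=L+20n\kappa$, we have $G^2\le nL(2+8\Lambda/\alpha)$.
\end{lemma}
\begin{proof}
Let $x_+$ and $x_-$ be a maximum and a minimum point of $f$. Applying \eqref{taylor} with $v=\pm\grad f(x)/L$ and subtracting gives $G^2\le L(f(x_+)-f(x_-))$.

Let $r^2=2n/\Lambda$, so that $\kappa r^2\le\frac1{10}$. Let $\psi$ be the probability density on $\mathbb{R}^n$ proportional to $(r^2-\norm{v}^2)_+^2$. Integration in polar coordinates gives $\int\psi\norm{\nabla\log\psi}^2=2n(n+4)/r^2\le5n\Lambda$. Let $\sigma_\pm$ be the law of $\Exp_{x_\pm}(v)$ for $v\sim\psi$. Its density is $\psi/J_{x_\pm}$, so
\[
H(\sigma_\pm|\nu)=\int\psi\log\psi+\int_M(f-\log J_{x_\pm})\,d\sigma_\pm.
\]
The gradient of $f$ vanishes at $x_\pm$. Hence on the support of $\sigma_\pm$ we have $\abs{f-f(x_\pm)}\le Lr^2/2$ by \eqref{taylor}, and $\abs{\log J_{x_\pm}}\le n\kappa r^2/2$ by \eqref{kappa}. Since $H(\sigma_-|\nu)\ge0$,
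\[
f(x_+)-f(x_-)\le H(\sigma_+|\nu)+(L+n\kappa)r^2\le H(\sigma_+|\nu)+2n.
\]
Finally, $\grad\log(\sigma_+/\nu)=B\nabla\log\psi-\grad\log J_{x_+}+\grad f$, and $\norm{B}\le1.1$. Thus
\[
I(\sigma_+|\nu)^{1/2}\le1.1\sqrt{5n\Lambda}+\Lambda r\le4\sqrt{n\Lambda}.
\]
The function $\sqrt{\sigma_+/\nu}$ is Lipschitz, so \eqref{LSI} gives $H(\sigma_+|\nu)\le8n\Lambda/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constants}]
Since $K_2C\ge\kappa^2C_0$, it suffices to show that \eqref{stepWLP} implies \eqref{step}. The condition $\epsilon\le\frac1{2\alpha}$ appears in both. The first entry of \eqref{stepWLP} gives
\[
\epsilon\le\frac{\alpha}{4C_0n\kappa\max\{L,n\kappa\}}\le\frac\alpha{C_0n^2\kappa^2}.
\]
As $C_0\ge20$, we have $\Lambda^2\le2(L^2+n^2K_2C)$, so the same entry gives $\epsilon L\Lambda/\alpha\le\sqrt2/4$. Together with $\epsilon L\le\frac12$ and Lemma \ref{lem:G}, this yields $\epsilon G^2\le n+2\sqrt2\,n\le4n$.
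\end{proof}

\end{document}
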